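# Winnowing with Gradient Descent on Two-sided Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Amid and Warmuth (2020a) proved that gradient descent on the square roots of the weights inherits the regression bounds of the exponentiated gradient updates, provided that the instances are non-negative. They left the case of two-sided instances open. For the unnormalized update (EGU), it was open even for the multiplicative original. We settle both the unnormalized and the normalized case.

Suppose that one of $n$ features in $[-1,1]$ has total squared loss at most $L$. With the best constant learning rate, the worst-case regret of EGU and of its reparameterization is
$$\Theta\big(\log^2 n+(\log n)^{4/5}L^{3/5}\big).$$
We also find the leading constants as $L\to\infty$. Gradient descent is better than the original EGU by a factor of exactly $4^{1/5}$. Increasing learning rates bring the exponent of $L$ back to $1/2$, and a weight decay recovers the full one-sided rate $O(\log n+\sqrt{L\log n})$. For the normalized update, we prove the two-sided bound that Amid and Warmuth claimed, with its two terms smaller by factors of 2 and 4.

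## 1. Introduction

The exponentiated gradient updates of Kivinen and Warmuth (1997) learn a sparse linear function of $n$ features at a cost logarithmic in $n$. Amid and Warmuth (2020a) showed that gradient descent (GD) does the same once each weight $w_i$ is written as $u_i^2$. The unnormalized version of their update is of particular interest, because it is backpropagation on a sparse two-layer linear network.

Their regression theorems require instances in $[0,X]^n$. This excludes centered features, and it excludes the $\pm1$ Hadamard problem that motivates the network. They posed two problems about the domain $[-X,X]^n$. The first is to find any regret bound for EGU or its reparameterization. The second is to prove their Claim 1 for the reparameterized normalized update (EG).

We solve both. The table gives the regret against a single feature of total loss at most $L$, for uniform initial weights and labels in the range of the features.

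| Update | Instances | Regret | Reference |
|---|---|---|---|
| Reparameterized EGU | $[0,1]^n$ | $O(\log n+\sqrt{L\log n})$ | Amid and Warmuth |
| EGU and reparameterized EGU, best constant rate | $[-1,1]^n$ | $\Theta(\log^2n+(\log n)^{4/5}L^{3/5})$ | Corollary 7 |
| Reparameterized EGU, increasing rates | $[-1,1]^n$ | $O(\log^2 n+\sqrt L\,\log n)$ | Theorem 8 |
| Reparameterized EGU, weight decay | $[-1,1]^n$ | $O(\log n+\sqrt{L\log n})$ | Theorem 9 |
| Reparameterized EG | $[-1,1]^n$ | at most $2\sqrt{2L\log n}+2\log n$ | Theorem 10 |

The second row is our main result. Its upper bound needs no projection, no clipping and no bound on the labels. The underlying lower bound holds for every positive start vector and every comparator with two zero entries.

The exponent $3/5$ comes from growth of the total weight. On two-sided instances, large weights can cancel in the prediction. A step with learning rate $\eta$ and residual $\delta$ can then multiply their sum by about $1+\eta^2\delta^2$. An adversary concedes some regret to build up irrelevant weight, lets that weight compound, and collects more regret while the learner removes it. The net gain is of order $\eta^4L^3$, which has to be balanced against the usual term $(\log n)/\eta$.

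**Previous work.** The implicit bias of squared parameters was identified by Gunasekar et al. (2017). Amid and Warmuth (2020b) developed the continuous-time equivalence with mirror descent. In discrete time, Ghai et al. (2022) proved $O(T^{2/3})$ regret over $T$ trials for a class of reparameterizations, and Barakat et al. (2026) improved this to $O(\sqrt T)$. Both project onto a compact set on which the regularizer has bounded derivatives, so neither covers the unprojected updates studied here.

Warmuth et al. (2021) pointed out that the upper bounds for the sparse network and the Hadamard lower bounds use different domains. They dealt with this by moving the lower bounds to $0/1$ instances.

Even et al. (2023) and Sanyal et al. (2026) prove convergence for diagonal networks on a fixed data set that can be interpolated, with features of either sign. They control the iterates through a Bregman divergence, an idea that also underlies part (a) of our Lemma 4. They do not bound the regret under adversarial noise.

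Updates that are linear in the gradient avoid the growth of the total weight. Examples are Prod (Cesa-Bianchi et al., 2007) and the linear multiplicative update of Bylander (2011). Our weight decay is chosen to imitate them. Sanyal et al. (2026) also divide the parameters by a common gradient-dependent factor, in order to steer the implicit bias. Throughout, we measure progress by the relative entropy, following Kivinen and Warmuth (1997).

**Outline.** Section 2 bounds the progress in one trial. Sections 3 and 4 give the matching upper and lower bounds for constant rates. Section 5 treats increasing rates and weight decay, and Section 6 the normalized update. Section 7 lists open problems.

**Notation.** The symbol $\odot$ is the componentwise product, and
$$D_{\rm RE}(\boldsymbol r,\boldsymbol w)=\sum_i\Big(r_i\log\frac{r_i}{w_i}-r_i+w_i\Big).$$
Start vectors $\boldsymbol w^1$ have positive entries, and comparators $\boldsymbol r$ have non-negative entries. In trial $t$, with example $(\boldsymbol x^t,y^t)$ and prediction $\hat y^t$, we write
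$$p_t=\boldsymbol w^t\cdot\boldsymbol x^t,\quad s_t=\boldsymbol r\cdot\boldsymbol x^t,\quad \delta_t=\hat y^t-y^t,\quad \xi_t=s_t-y^t,\quad D_t=D_{\rm RE}(\boldsymbol r,\boldsymbol w^t).$$
The algorithm has total loss $A=\sum_t\delta_t^2$, the comparator has total loss $L(\boldsymbol r)=\sum_t\xi_t^2$, and $\mathrm{Reg}=A-L(\boldsymbol r)$. We drop the index $t$ when discussing a single trial.

## 2. The Progress of EGU and Its Reparameterization

Reparameterized EGU keeps $\boldsymbol w^t=\boldsymbol u^t\odot\boldsymbol u^t$ and takes the GD step $\boldsymbol u^{t+1}=\boldsymbol u^t-\eta\delta_t\,\boldsymbol u^t\odot\boldsymbol x^t$. We treat it together with the original by writing
$$w_i^{t+1}=w_i^t\,\varphi(\eta\delta_tx_i^t),\qquad
\begin{cases}\varphi(a)=(1-a)^2,\ \ c=1&\text{(reparameterized EGU)},\\ \varphi(a)=e^{-2a},\ \ c=2&\text{(EGU)}.\end{cases}\tag{1}$$
Here $c$ is the coefficient of $a^2$ in $\varphi$. For $|a|\le\sigma<1$, Taylor expansion gives
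$$c(1-\sigma)a^2\le\varphi(a)-1+2a\le\frac{c\,a^2}{1-\sigma},\qquad 0\le-\log\varphi(a)-2a\le\frac{c\,a^2}{1-\sigma}.\tag{2}$$

The *unclipped* prediction is $\hat y=p$. If the labels lie in $[-Y,Y]$, we also allow the *clipped* prediction, which is the point of $[-Y,Y]$ closest to $p$. Sections 3 and 4 apply to both. In either case $\delta(p-\hat y)\ge0$, and we have
$$\delta(p-s)\ge\delta(\delta-\xi),\qquad|\delta|\le|p-y|.\tag{3}$$

Replacing $(\boldsymbol x,\boldsymbol w,\boldsymbol r,\eta)$ by $(\boldsymbol x/X,X\boldsymbol w,X\boldsymbol r,X\eta)$ preserves all predictions and multiplies $D_{\rm RE}$ by $X$. We therefore take $X=1$ in all proofs about the unnormalized updates.

**Lemma 1 (Progress)** *Let $\boldsymbol x^t\in[-1,1]^n$, $U=\|\boldsymbol r\|_1$ and $|\eta\delta_t|\le\sigma<1$. Then*
$$D_{t+1}-D_t\le-2\eta\delta_t(\delta_t-\xi_t)+\frac{c\,\eta^2\delta_t^2}{1-\sigma}\big(\|\boldsymbol w^t\|_1+U\big).\tag{4}$$
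*For any positive $\boldsymbol w^t$ and any $\epsilon\in(0,1)$, with $B=U(1+\log\frac1\epsilon)$,*
$$\|\boldsymbol w^t\|_1+U\le\frac{D_t+B}{1-\epsilon}.\tag{5}$$

**Proof** With $z=\eta\delta$,
$$D_{t+1}-D_t=-\sum_ir_i\log\varphi(zx_i)+\sum_iw_i\big(\varphi(zx_i)-1\big).\tag{6}$$
Applying the upper bounds in (2) and then (3) gives (4). Inequality (5) follows from
$$0\le D_{\rm RE}(\boldsymbol r,\epsilon\boldsymbol w^t)=D_t+U\log\tfrac1\epsilon-(1-\epsilon)\|\boldsymbol w^t\|_1.\qquad\blacksquare$$

## 3. Reparameterized EGU for Two-sided Linear Regression

We begin with the known result for non-negative instances.

**Theorem 2 (One-sided bound (Kivinen and Warmuth, 1997; Amid and Warmuth, 2020a))** *Let $\boldsymbol x^t\in[0,X]^n$, $y^t\in[0,Y]$, $L(\boldsymbol r)\le L$ and $D_1\le D$. With clipped predictions and a learning rate tuned from $X,Y,L,D$, both updates (1) satisfy $\mathrm{Reg}\le2\sqrt{2LXYD}+2XYD$.*

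Its proof uses $\sum_iw_ix_i^2\le Xp$, which fails when the features have both signs. We allow the relative entropy to grow multiplicatively instead, and offset the growth by weighting the trials.

**Theorem 3 (Two-sided bound)** *Run either update (1) on any sequence with $\boldsymbol x^t\in[-X,X]^n$, and let $L(\boldsymbol r)\le L$.*

*(i) Let $D>0$ satisfy $D\ge\max\{D_1,\|\boldsymbol r\|_1\}$, and set $\eta=\frac1{40X}\min\{(XD)^{-1},(XD)^{1/5}L^{-3/5}\}$, where the second entry is $\infty$ if $L=0$. Then*
$$\mathrm{Reg}\le100\max\big\{(XD)^2,\ (XD)^{4/5}L^{3/5}\big\}.$$

*(ii) Fix $X,Y,\boldsymbol w^1$ and $\boldsymbol r$ with $D=D_1>0$. Assume $|y^t|\le Y$, and set $\eta=\big(3D/(c^2X^4L^3)\big)^{1/5}$. Then, uniformly over the sequences as $L\to\infty$,*
$$\mathrm{Reg}\le(1+o(1))\,\frac54\Big(\frac{c^2}3\Big)^{1/5}(XD)^{4/5}L^{3/5}.$$

Both parts follow from a bound that holds for all small learning rates.

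**Lemma 4** *Let $X=1$, $L(\boldsymbol r)\le L$, $D_1\le D$ and $U=\|\boldsymbol r\|_1$. Suppose that*
$$\sigma:=\eta\big(2D+2\eta L+4U+\sqrt L\big)\le\tfrac15 .$$

*(a) In every trial, $\|\boldsymbol w^t\|_1+U\le2D+2\eta L+4U$ and $|\eta\delta_t|\le\sigma$. Moreover, $A\le(1+5\sigma)(L+D/\eta)$.*

*(b) Let $\epsilon$ and $B$ be as in Lemma 1, $\kappa=\frac c{(1-\sigma)(1-\epsilon)}$ and $V=\kappa\eta^2A$. Then*
$$\mathrm{Reg}\le e^V\Big(\frac{D+VB}\eta+\frac{V^2}{12}\big(A+3\max_t\delta_t^2\big)\Big).\tag{7}$$

**Proof** (a) We show by induction that $D_t\le D+\eta\sum_{j<t}\xi_j^2$. Given this for $t$, inequality (5) with $\epsilon=\frac12$ yields the bound on $\|\boldsymbol w^t\|_1+U$. By (3),
$$|\delta_t|\le|p_t-s_t|+|\xi_t|\le\|\boldsymbol w^t\|_1+U+\sqrt L\le\sigma/\eta .$$
So (4) applies. Using $2\delta\xi\le\delta^2+\xi^2$, $c\le2$ and $\sigma\le\frac15$, we get
$$D_{t+1}-D_t\le\eta\xi_t^2-\eta\Big(1-\frac{2\sigma}{1-\sigma}\Big)\delta_t^2\le\eta\xi_t^2-\frac{\eta\,\delta_t^2}{1+5\sigma}.$$
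This completes the induction. Summing over $t$ bounds $A$.

(b) Define
$$E_t=D_t+B,\qquad h_t=\kappa\eta^2\delta_t^2,\qquad v_t=\sum_{j\le t}h_j,\qquad\lambda_t=e^{V/2-v_t}.$$
Thus $v_0=0$, and $v_T=V$ in the last trial $T$. Lemma 1 gives $E_{t+1}\le e^{h_t}E_t-2\eta\delta_t(\delta_t-\xi_t)$. Multiplying by $\lambda_t$, we obtain
$$2\eta\lambda_t\delta_t(\delta_t-\xi_t)\le\lambda_{t-1}E_t-\lambda_tE_{t+1}.$$
The weights $\lambda_t$ can be removed at a second-order cost, by the identity
$$\delta^2-\xi^2=2\lambda\delta(\delta-\xi)+(1-\lambda)^2\delta^2-(\lambda\delta-\xi)^2 .$$
Dropping the last square, summing, and using $E_{T+1}\ge B$ gives
$$\mathrm{Reg}\le\frac{e^{V/2}(D+B)-e^{-V/2}B}\eta+\frac1{\kappa\eta^2}\sum_t(1-\lambda_t)^2h_t .$$
The first term is at most $e^{V/2}(D+VB)/\eta$.

In the second term, $(1-\lambda_t)^2\le e^Vf(v_t)$, where $f(v)=(v-V/2)^2$. The sum $\sum_tf(v_t)h_t$ is a right Riemann sum for $\int_0^Vf=V^3/12$. It exceeds the integral by at most $\max_th_t$ times the positive variation of $f$ on $[0,V]$, which is $V^2/4$. This proves (7). ■

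**Proof of Theorem 3** (i) A minimum is at most a weighted geometric mean, so
$$40\eta\le(D^{-1})^{1/6}(D^{1/5}L^{-3/5})^{5/6}=L^{-1/2}.$$
Thus $\eta D$, $\eta U$ and $\eta\sqrt L$ are at most $1/40$, and $\sigma\le1/5$.

Take $\epsilon=\frac12$. Then $\kappa\le5$, $B\le1.7D$, $A\le2(L+D/\eta)$ and $V\le10\eta^2(L+D/\eta)\le0.26$. Since $\max_t\delta_t^2\le A$, the second term in the parentheses of (7) is at most
$$\frac{V^2A}3\le\frac{200}3\eta^4\Big(L+\frac D\eta\Big)^3\le\frac{800}3\big(\eta^4L^3+\eta D^3\big)\le\frac{800}3\big(40^{-5}+40^{-2}\big)\frac D\eta\le0.17\frac D\eta .$$
Hence $\mathrm{Reg}\le e^{0.26}(1+0.45+0.17)D/\eta\le2.5D/\eta$, which is the stated bound.

(ii) Fix $\epsilon\in(0,1)$. Since $\eta=\Theta(L^{-3/5})$, we have $\sigma\to0$ and $D/\eta=o(L)$. Lemma 4(a) gives $A\le(1+o(1))L$, and so $V\to0$. It also gives $|\delta_t|\le Y+\|\boldsymbol w^t\|_1=O(L^{2/5})$, and so $\max_t\delta_t^2=o(L)$. Now (7) becomes
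$$\mathrm{Reg}\le(1+o(1))\Big(\frac D\eta+\frac{c^2\eta^4L^3}{12(1-\epsilon)^2}\Big)=(1+o(1))\Big(1+\frac1{4(1-\epsilon)^2}\Big)\frac D\eta .$$
The claim follows because $\epsilon$ is arbitrary. ■

If $\boldsymbol w^1=\boldsymbol 1/n$ and $\boldsymbol r$ selects one feature, then $D_1=\log n$. So for $n\ge3$, unmodified backpropagation has total loss at most $100\log^2n$ on any sequence of $\pm1$ Hadamard rows labeled by one column.

The theorem also covers untied layers and comparators of either sign. Consider GD on the network $(\boldsymbol a\odot\boldsymbol b)\cdot\boldsymbol x$. In the variables $\boldsymbol u=\frac12(\boldsymbol a+\boldsymbol b,\boldsymbol a-\boldsymbol b)$, it is exactly reparameterized EGU on the instances $(\boldsymbol x,-\boldsymbol x)$. The start vector is positive whenever $|a_i^1|\ne|b_i^1|$ for all $i$.

## 4. Lower Bounds

Fix $X,Y>0$, a start vector $\boldsymbol w^1$, and a comparator $\boldsymbol r$ with at least two zero entries. Let $D=D_{\rm RE}(\boldsymbol r,\boldsymbol w^1)$, which is positive. For either update (1), let $R(\eta,L)$ be the supremum of the regret against $\boldsymbol r$ over all finite sequences in $[-X,X]^n\times[-Y,Y]$ with $L(\boldsymbol r)\le L$. As in Theorems 2 and 3, the number of trials is unrestricted.

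**Theorem 5 (Two-sided lower bound)** *For every $\eta>0$ and $L\ge0$,*
$$R(\eta,L)\ge\frac12\Big(\frac D\eta+\sqrt{L^2+\frac{2LD}\eta}-L\Big)+\frac{c^2X^4\eta^4L^3}{12}.\tag{8}$$
*If $c\eta X^2D+\eta X\sqrt{2cL}\ge2$, then $R(\eta,L)=\infty$.*

The hard sequences are supplied by the next lemma, which is proved in Appendix A. The construction first converts the initial relative entropy into weight on irrelevant features, at no loss to the comparator. It then spends the budget $L$ on making that weight compound.

**Lemma 6** *Let $X=1$, $m=c\eta D$ and $G=c\eta^2L$. Suppose that $V>0$ satisfies*
$$2(1-e^{-V})<m+\sqrt{2G(1-e^{-2V})}.\tag{9}$$
*Then some sequence in $[-1,1]^n\times[-Y,Y]$ has $L(\boldsymbol r)\le L$, $A\ge V/(c\eta^2)$, and $|p_t|\le Y$ in all trials.*

**Proof of Theorem 5** By the lemma, $R(\eta,L)\ge(V-G)/(c\eta^2)$ whenever (9) holds. If $m+\sqrt{2G}\ge2$, then (9) holds for every $V>0$, because $m>0$ and $\sqrt{1-e^{-2V}}\ge1-e^{-V}$. This proves the second statement.

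For the first, put $\tau=\tanh(V/2)$. Then (9) reads $4\tau<m(1+\tau)+2\sqrt{2G\tau}$. Dropping $m\tau$ and solving a quadratic inequality in $\sqrt{2\tau}$, we see that it holds whenever
$$2\tau<H:=\tfrac12\big(G+m+\sqrt{G^2+2Gm}\big).$$
If $H\ge2$, every $V$ qualifies and $R(\eta,L)=\infty$. Otherwise let $2\tau$ increase to $H$. Since $V=2\operatorname{artanh}\tau\ge2\tau+(2\tau)^3/12$ and $H\ge G$, we obtain
$$R(\eta,L)\ge\frac{H-G+G^3/12}{c\eta^2},$$
which is (8). ■

**Corollary 7 (Regret at the best constant rate)** *Let $R^*(L)=\inf_{\eta>0}R(\eta,L)$. If $\|\boldsymbol r\|_1\le D$, then for all $L\ge0$,*
$$\frac14\le\frac{R^*(L)}{\max\{(XD)^2,\ (XD)^{4/5}L^{3/5}\}}\le100 .$$
*With or without this condition on $\boldsymbol r$,*
$$\lim_{L\to\infty}\frac{R^*(L)}{(XD)^{4/5}L^{3/5}}=\frac54\Big(\frac{c^2}3\Big)^{1/5}.$$

**Proof** The upper bounds are Theorem 3. By (8),
$$R(\eta,L)\ge\frac D{2\eta}+\frac{\eta^4L^3}{12}\ge\frac58\Big(\frac23\Big)^{1/5}D^{4/5}L^{3/5},$$
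where the second step minimizes over $\eta$. The constant exceeds $1/4$. Also, a finite $R(\eta,L)$ requires $\eta<2/D$, and then $D/(2\eta)>D^2/4$.

For the limit, rates with $D/\eta\ge L^{4/5}$ have regret at least $L^{4/5}/2$. For all other rates, the first term of (8) is $(1-o(1))D/\eta$, uniformly in $\eta$. The minimum of $D/\eta+c^2\eta^4L^3/12$ over $\eta$ is $\frac54(c^2/3)^{1/5}D^{4/5}L^{3/5}$. ■

So no constant rate extends Theorem 2 to two-sided instances. Even without noise, the worst-case loss for a single relevant feature is of order $\log^2n$. The limit also separates the two discretizations. Since $c=2$ for EGU and $c=1$ for GD, the optimal regret of EGU is asymptotically $4^{1/5}\approx1.32$ times that of its reparameterization.

## 5. Recovering the Square Root

We give two ways around the lower bound. In this section $\boldsymbol x^t\in[-X,X]^n$, $y^t\in[-Y,Y]$, and the predictions are clipped. The positive constants $L,D,U$ satisfy $L(\boldsymbol r)\le L$, $D_1\le D$ and $\|\boldsymbol r\|_1\le U$.

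The first way changes only the learning rate. If the rate grows as fast as the relative entropy can, the weights $\lambda_t$ of Lemma 4 are not needed. Let $A_t=\sum_{j\le t}\delta_j^2$, which is known when the update of trial $t$ is made.

**Theorem 8 (Increasing learning rates)** *Let $E=X(D+2U)$ and $S=12E+\sqrt{12L+64Y^2}$. Reparameterized EGU with rates $\eta_t=X^{-1}(S^2-12A_t)^{-1/2}$ is well defined and satisfies*
$$\mathrm{Reg}\le E\sqrt{12L+64Y^2}+12E^2 .$$

**Proof** We show by induction that the regret on every prefix is at most $ES$. If this holds for the first $t-1$ trials, then $A_t\le L+ES+4Y^2$. Since $S^2\ge12ES+12L+64Y^2$, we get $S^2-12A_t\ge16Y^2$. So $\eta_t$ is defined, and $z=\eta_t\delta_t$ satisfies $|z|\le\frac12$.

Let $E_t=D_t+2U$. Lemma 1 with $c=1$ and $\sigma=\epsilon=\frac12$ gives
$$E_{t+1}\le(1+4z^2)E_t-\eta_t(\delta_t^2-\xi_t^2).$$
Moreover, $(\eta_t/\eta_{t-1})^2=1+12z^2\ge(1+4z^2)^2$. Hence
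$$\delta_t^2-\xi_t^2\le\frac{E_t}{\eta_{t-1}}-\frac{E_{t+1}}{\eta_t}.$$
Summing over the first $t$ trials bounds their regret by $E_1/\eta_0\le ES$. ■

The second way keeps the rate constant and shrinks the parameters after each GD step:
$$\boldsymbol u^{t+1}=\frac{\boldsymbol u^t-\eta\delta_t\,\boldsymbol u^t\odot\boldsymbol x^t}{\sqrt{1+\eta^2X^2\delta_t^2}}.\tag{10}$$
The shrinking factor depends only on the residual, and the total weight remains unconstrained.

**Theorem 9 (Weight decay)** *Let $Z=4X^2U+8XY$. For $0<\eta<1/Z$, update (10) satisfies*
$$A\le\frac{L(\boldsymbol r)}{1-\eta Z}+\frac{D_1}\eta .$$
*In particular, $\eta=(Z+\sqrt{ZL/D})^{-1}$ gives $\mathrm{Reg}\le2\sqrt{ZLD}+ZD$.*

**Proof** Let $z=\eta\delta$ and $g=2z/(1+z^2)$, so that $|z|\le\frac14$ and $|g|\le\frac12$. The weight $w_i$ is multiplied by $f(x_i)$, where $f(x)=(1-zx)^2/(1+z^2)$. On $[-1,1]$ we have $f(x)\le1-gx$, with equality at $x=\pm1$. Since $\log f$ is concave and $\log(1\mp g)\ge\mp g-g^2$, we also have $\log f(x)\ge-gx-g^2$.

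Define $b>0$ by $1/b=1/\eta-Z$. Using (3) and $g\xi\le g^2/(4b)+b\xi^2$, we get
$$D_{t+1}-D_t\le-g(\delta-\xi)+g^2U\le-\eta\delta^2+b\xi^2+\frac{(g-2z)^2}{4\eta}-2Yg^2 .$$
Since $g-2z=-gz^2$, the fraction equals $g^2|z|^3|\delta|/4$, which is at most $2Yg^2$. Thus $\eta\delta^2-b\xi^2\le D_t-D_{t+1}$. Sum over the trials and divide by $\eta$. ■

## 6. Reparameterized EG for Two-sided Linear Regression

Reparameterized EG keeps $\|\boldsymbol u^t\|_2=1$, predicts $\hat y^t=p_t$, and updates by
$$\boldsymbol u^{t+1}=\frac{\boldsymbol u^t-\eta\delta_t\,\boldsymbol u^t\odot\boldsymbol x^t}{\|\boldsymbol u^t-\eta\delta_t\,\boldsymbol u^t\odot\boldsymbol x^t\|_2}.$$
On $[-X,X]^n$, the original EG has regret at most $2X\sqrt{2LD}+2X^2D_1$ (Kivinen and Warmuth, 1997). Theorem 9 of Amid and Warmuth (2020a) gives this expression for the reparameterization, but only on $[0,X]^n$. On $[-X,X]^n$, their Claim 1 proposes $4X\sqrt{2LD}+8X^2D_1$.

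We show that the bound of the original holds on the whole domain. As in their analysis, the labels lie in the range of the features.

**Theorem 10 (Reparameterized EG, two-sided)** *Let $\boldsymbol x^t\in[-X,X]^n$ and $y^t\in[-X,X]$. For every probability vector $\boldsymbol r$ and every $0<\eta<1/(2X^2)$,*
$$A\le\frac{L(\boldsymbol r)}{1-2\eta X^2}+\frac{D_1}\eta .$$
*If $L(\boldsymbol r)\le L$ and $D_1\le D$ with $L,D>0$, then $\eta=(2X^2+X\sqrt{2L/D})^{-1}$ gives*
$$\mathrm{Reg}\le2X\sqrt{2LD}+2X^2D_1 .$$

The first step of the proof and the choice of $b$ follow the sketch in their Appendix C, which ends at an unproved inequality in two variables.

**Proof** Divide the instances and labels by $X$ and multiply $\eta$ by $X^2$, so that $X=1$. Define $b>0$ by $1/b=1/\eta-2$. It suffices to show that $D_t-D_{t+1}\ge\eta\delta^2-b\xi^2$ in each trial.

Let $z=\eta\delta$, so that $|z|<1$. The case $z=0$ is trivial. Negating the example does not change the update, so we may assume $z>0$. Put $a=\operatorname{artanh}z$. By concavity of $x\mapsto\log(1-zx)$ on $[-1,1]$,
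$$\begin{aligned}D_t-D_{t+1}&=2\sum_ir_i\log(1-zx_i)-\log\sum_iw_i(1-zx_i)^2\\&\ge\log(1-z^2)-2as-\log(1-2zp+z^2).\end{aligned}$$
Apply $-\log Q\ge1+\log k-kQ$ to the last term, with $k=a/z\ge1$. This gives $D_t-D_{t+1}\ge2a(\delta-\xi)-2a^2+F$, where
$$F=1+\log\big(k(1-z^2)\big)-k(1+z^2)+2a^2 .$$
Since $2a\xi\le a^2/b+b\xi^2$ and $1/\eta=\delta/z\le2/z$, we obtain
$$D_t-D_{t+1}\ge\eta\delta^2-b\xi^2+F-\frac{(a-z)^2}\eta\ge\eta\delta^2-b\xi^2+F-\frac{2(a-z)^2}z .$$

It remains to show that $F\ge2(a-z)^2/z$. Regard both sides as functions of $a$, with $z=\tanh a$. Both tend to $0$ as $a\to0$. Let $C=z+1/z$, so that $C'=4-C^2$ and $k(1+z^2)=aC$. Then
$$F'=\Big(\frac1a-C\Big)-\big(C+a(4-C^2)\big)+4a=\frac{(aC-1)^2}a .$$
As $aC-1=(k-1)+kz^2$, the inequality of arithmetic and geometric means gives
$$F'\ge\frac{4(k-1)kz^2}a=4(a-z).$$
On the other hand, $(a-z)'=z^2$ and $z'>0$. So the derivative of $2(a-z)^2/z$ is at most $4z(a-z)\le4(a-z)$. ■

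## 7. Open Problems

Our lower bound uses long sequences with small residuals. Theorem 3 implies $O(T^{3/5})$ regret over $T$ trials with bounded labels and a fixed comparator, but we have not proved a matching bound in terms of $T$. We also do not know whether learning rates alone can reduce the $\sqrt L\log n$ term of Theorem 8 to $\sqrt{L\log n}$. Finally, our tunings use the bounds $L$ and $D$, as does that of Theorem 2. A schedule that does not need $L$ would be of interest.

## Appendix A. Proof of Lemma 6

The algorithm is deterministic, so we may choose each example as a function of the current weights. Every trial will have $p-y=\delta$ for one small $\delta>0$. We will also have $|p|,|y|\le Y$, so clipping never occurs.

Put $z=\eta\delta$ and $h=cz^2$. We choose $\delta$ so that $h=V/N$ for a large integer $N$, and in particular $z\le\frac16$. Constants in $O(\cdot)$ may depend on $\eta,\boldsymbol w^1,\boldsymbol r,Y,L,V$, but not on $\delta$. Let $J=\{i:r_i=0\}$, and let $M=\sum_{i\in J}w_i$ be the current irrelevant weight. Its initial value is $M^1$.

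**Phase 1: converting relative entropy into weight.** Choose $\alpha\in(0,1]$ with $\alpha\|\boldsymbol w^1-\boldsymbol r\|_\infty\le M^1$ and $\alpha\|\boldsymbol r\|_\infty\le Y/2$. Treat each $j\notin J$ in turn. While $\alpha|w_j-r_j|\ge\delta$ and $w_j-r_j$ has its initial sign, present the example
$$x_j=\alpha\operatorname{sgn}(w_j-r_j),\qquad x_i=-\frac{\alpha|w_j-r_j|-\delta}M\ \ (i\in J),\qquad y=\boldsymbol r\cdot\boldsymbol x,$$
with all other components zero. Then $p-y=\delta$, $|y|\le Y/2$, and the comparator has no loss. The weight $M$ does not decrease and $w_j$ moves toward $r_j$, so the instances stay in $[-1,1]^n$.

Each trial changes $\log w_j$ by an amount between $\alpha z$ and $3\alpha z$ in absolute value. The phase therefore ends after $O(1/\delta)$ trials, with $|w_j-r_j|=O(\delta)$ for all $j\notin J$. At that point $D_{\rm RE}(\boldsymbol r,\boldsymbol w)=M+O(\delta^2)$.

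By (6) and the lower bounds in (2), each trial lowers the relative entropy by at most $2z(p-s)=2\eta\delta^2$. Hence
$$M\ge D-O(\delta).\tag{11}$$
The ratios between the weights in $J$ are unchanged.

**Trials with a prescribed prediction.** Split $J$ into two fixed non-empty groups, which is possible because $|J|\ge2$. Let $M_+\ge M_-$ be their current weights, and let $\rho=\log(M_+/M_-)$. Given $p$ with $|p|\le M_-$, put $d=M_+-M_--p$ and
$$(a,b)=\begin{cases}(1-d/M_+,\ 1)&\text{if }d\ge0,\\(1,\ 1+d/M_-)&\text{if }d<0.\end{cases}$$
Then $a,b\in[0,1]$. Present the instance that equals $a$ on the heavier group, $-b$ on the lighter group and $0$ outside $J$, with label $y=p-\delta$. It satisfies
$$\boldsymbol w\cdot\boldsymbol x=p,\qquad\boldsymbol r\cdot\boldsymbol x=0,\qquad\sum_iw_ix_i^2\ge M-2|d|.\tag{12}$$

This trial lowers the log ratio of the previously heavier group to the other group by $\log\varphi(-zb)-\log\varphi(za)$. Since $\max\{a,b\}=1$, this amount lies in $[z,5z]$. So $\rho$ falls by at least $z$ per trial until $\rho\le5z$, and it stays at most $5z$ afterwards.

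**Phase 2: balancing the groups.** Use these trials with $p=\delta$ until $\rho\le5z$. The labels are $0$, so the comparator again has no loss. The lighter group does not lose weight, so $\delta\le M_-$ throughout when $\delta$ is small.

The phase takes $O(1/\delta)$ trials. By (2), each lowers $M$ by at most $2\eta\delta^2$. Thus (11) still holds at the end.

**Phase 3: compounding.** Define
$$\beta=\sqrt{\frac{2G}{1-e^{-2V}}},\qquad\theta(v)=1-\beta e^{-v},\qquad\mu(v)=e^v\Big(m-2(1-e^{-v})+\beta(1-e^{-2v})\Big).$$
Then $\mu(0)=m$ and $\mu'=\mu-2\theta$. The expression in the large parentheses is a concave function of $e^{-v}$. It is positive at $v=0$, and by (9) also at $v=V$. Hence $\min_{[0,V]}\mu>0$.

For $k=1,\dots,N$, use the trial with prediction $p=\theta(kh)\,\delta$. Let $m_k$ be the value of $c\eta M$ after $k$ such trials. By (11), $m_0\ge m-O(\delta)$. We show inductively that these trials are feasible and that $m_k\ge\mu(kh)-O(\delta)$.

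Since $\rho\le5z$, we have $M_+-M_-=M\tanh(\rho/2)\le\frac52zM$. By (2) and (12), a feasible trial therefore changes $M$ to at least
$$M-2zp+cz^2\big((1-6z)M-2|p|\big).$$
Multiplying by $c\eta$ gives
$$m_k\ge\big(1+h(1-6z)\big)m_{k-1}-2h\,\theta(kh)-O(h\delta).$$
The differential equation gives
$$\mu(kh)=(1+h)\,\mu((k-1)h)-2h\,\theta(kh)+O(h^2).$$
Since $\mu$ is bounded on $[0,V]$ and $h=O(\delta^2)$, the deficits $\Delta_k=\max\{0,\mu(kh)-m_k\}$ satisfy
$$\Delta_k\le(1+h)\Delta_{k-1}+O(h\delta).$$
As $\Delta_0=O(\delta)$ and $Nh=V$, it follows that $\Delta_k=O(\delta)$ uniformly in $k$.

Thus, for small $\delta$, both $M$ and $M_-$ stay above a positive constant that does not depend on $\delta$. The next prediction and label are $O(\delta)$. So $|p|\le M_-$ and $|p|,|y|\le Y$, which makes the next trial feasible and completes the induction.

In this phase the algorithm has loss $N\delta^2=V/(c\eta^2)$. The comparator predicts $0$ and the labels are $-\beta e^{-kh}\delta$, so
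$$L(\boldsymbol r)=\frac{\beta^2}{c\eta^2}\sum_{k=1}^Nhe^{-2kh}\le\frac{\beta^2}{c\eta^2}\int_0^Ve^{-2v}\,dv=\frac G{c\eta^2}=L.\qquad\blacksquare$$
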